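\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}_{\ge 0}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mfb}{\mathcal{M}_{\text{fb}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\COP}{\mathcal{COP}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bmtx}{\begin{bmatrix}}
\newcommand{\emtx}{\end{bmatrix}}

\newtheorem{mytheo}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Sharp Limits on Exact Representations of\\ Full-Block, Circle Criterion Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

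\begin{abstract}
This paper determines when the complete set of full-block, circle criterion multipliers can be represented by linear matrix inequalities (LMIs), and how small a description by copositivity conditions can be. We consider $m$ scalar nonlinearities in a sector $[\alpha,\beta]$ with $\alpha<\beta$. Biert\"umpfel, Hu, Dullerud and Seiler described this set by $4^m$ copositivity conditions of order $2m$, and stated that these can be implemented exactly for $m\le4$. We prove that the set has an LMI representation, with auxiliary variables allowed, if and only if $m\le2$. We then consider copositivity conditions that are affine in the multiplier and have no auxiliary variables. The smallest total order of such a description is exactly $4m-2$, and one explicit condition attains it. If the order of each condition is limited to $2m$, then the smallest number of conditions is $2^{m-1}$. An example with $m=3$ gives valid multipliers that the standard semidefinite relaxation rejects.
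\end{abstract}

\section{Introduction}

This paper studies the Quadratic Constraints (QCs) satisfied by $m$ scalar nonlinearities in a sector $[\alpha,\beta]$ with $\alpha<\beta$. Such constraints are combined with dissipation inequalities to certify stability and performance of feedback systems \cite{megretski,veenman}. The matrices that define valid QCs form the set $\Mfb$ of full-block, circle criterion multipliers \cite{veenman,fetzer}. Its definition involves a continuum of matrix inequalities, so it is usually replaced by an inner approximation.

The closest earlier work is by Biert\"umpfel, Hu, Dullerud and Seiler \cite{source}. They extend results for the rectified linear unit (ReLU) in \cite{noori} and describe $\Mfb$ exactly by $4^m$ copositivity conditions of order $2m$. They also state that these conditions have an exact semidefinite implementation for $m\le4$. Kharitenko \cite{kharitenko} later gave a related description, with factorially many conditions, for monotone nonlinearities on a finite horizon. These results do not say how small an exact description can be. On the negative side, Bodirsky, Kummer and Thom \cite{bkt} proved that copositive cones of order at least five have no representation by linear matrix inequalities (LMIs). Nishijima \cite{nishijima} extended this to copositivity over symmetric cones of rank at least five. Sizes of conic representations of other sets are studied in \cite{gpt,averkov}.

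We prove two sharp results in Section~\ref{sec:main}. First, $\Mfb$ has an LMI representation if and only if $m\le2$ (Theorem~\ref{thm:lmi}). This corrects the range $m\le 4$ in \cite{source} and rules out every other LMI formulation of the set for $m\ge3$. The proof uses the method of \cite{bkt}. The new step is to embed all positive scalings of the five-variable Horn form into only three sector constraints.

Second, we find the smallest descriptions of $\Mfb$ by copositivity conditions that are affine in the multiplier and have no auxiliary variables (Theorem~\ref{thm:order}). The minimal total order is $4m-2$, compared with $2m\cdot4^m$ in \cite{source}. With conditions of order at most $2m$, the minimal number is $2^{m-1}$, compared with $4^m$. The constructions are short, and most of the work is in the matching lower bounds.

Both theorems concern the multiplier set itself. Section~\ref{ss:comp} explains why the analysis of a fixed plant with one static multiplier still reduces to LMIs for every $m$. Section~\ref{sec:ex} gives an example.

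\vspace{10pt}
\noindent\textbf{Notation:}
$\Sym^n$ is the space of real symmetric matrices of order $n$, with inner product $\tr(XY)$. The dual of a cone $\C\subseteq\Sym^n$ is $\C^*$. A matrix $Q\in\Sym^n$ is copositive, written $Q\in\COP^n$, if $x^\top Qx\ge0$ for all $x\in\Rn^n$. The standard basis vectors are $e_j$. The support of a vector is the set of indices of its nonzero entries. For an index set $S$, $\R^S$ is the space of vectors with support in $S$, and $Q_{SS}$ is the corresponding principal submatrix of $Q$. Finally, $\diag(X^m)$ is the set of $m\times m$ diagonal matrices with diagonal entries in $X\subseteq\R$.

\section{Problem Formulation}\label{sec:problem}

Fix $m\ge1$ and real numbers $\alpha<\beta$. Consider the system
\begin{equation}\label{eq:plant}
\begin{split}
x(k+1)&=Ax(k)+B_1w(k)+B_2u(k)\\
v(k)&=C_1x(k)+D_{11}w(k)+D_{12}u(k)\\
y(k)&=C_2x(k)+D_{21}w(k)+D_{22}u(k)
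\end{split}
\end{equation}
in feedback with nonlinearities $w_i=\phi_i(v_i)$ that satisfy
\begin{equation}\label{eq:sector}
(w_i-\alpha v_i)(\beta v_i-w_i)\ge0,\quad i=1,\ldots,m.
\end{equation}
A pair $(v,w)$ satisfies \eqref{eq:sector} exactly when $w=\Gamma v$ for some $\Gamma\in\diag([\alpha,\beta]^m)$. Hence the quadratic form of $M\in\Sym^{2m}$ is nonnegative on all such pairs if and only if
\begin{equation}\label{eq:Mfb}
\bmtx I\\ \Gamma\emtx^\top M\bmtx I\\ \Gamma\emtx\succeq0
\end{equation}
for every $\Gamma\in\diag([\alpha,\beta]^m)$. The set of these matrices $M$ is $\Mfb$.

The standard analysis condition asks for $P\succeq0$ and $M\in\Mfb$ such that
\begin{equation}\label{eq:diss}
\begin{split}
&x_+^\top Px_+-x^\top Px+y^\top y-\gamma^2u^\top u\\
&\qquad+\bmtx v\\ w\emtx^\top M\bmtx v\\ w\emtx<0
\end{split}
\end{equation}
for all $(x,w,u)\ne0$, where $x_+$, $v$, $y$ are the right sides of \eqref{eq:plant}. A well-posed interconnection is then internally stable with induced $\ell_2$ gain less than $\gamma$; see \cite[Theorem 1]{source}.

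We study two kinds of finite representations for $\Mfb$.

\vspace{6pt}
\begin{defn}[LMI Representation]\label{def:lmi}
A set $\M\subseteq\Sym^n$ is \emph{LMI representable}, or a spectrahedral shadow, if there is an affine map $\mathcal L$, with symmetric matrix values, such that
\[
\M=\{M:\exists\,\eta\in\R^s\text{ with }\mathcal L(M,\eta)\succeq0\}.
\]
\end{defn}
\vspace{6pt}

Several LMIs can be stacked into one, and linear equations can be written as LMIs. In particular, linear images of LMI representable sets are LMI representable.

\vspace{6pt}
\begin{defn}[Copositive Description]\label{def:cop}
A \emph{copositive description} of $\Mfb$ is a family of affine maps $\A_l:\Sym^{2m}\to\Sym^{n_l}$, $l=1,\ldots,r$, such that
\[
\Mfb=\{M:\A_l(M)\in\COP^{n_l},\ l=1,\ldots,r\}.
\]
Its \emph{total order} is $n_1+\cdots+n_r$.
\end{defn}
\vspace{6pt}

The description in \cite{source} has this form. Definition~\ref{def:cop} allows arbitrary affine maps, not only congruences, but it allows no auxiliary variables.

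\section{Background}

This section introduces coordinates that remove the dependence on the sector. It then collects the facts about copositive matrices that we need.

\subsection{Sector Coordinates}

Define $z\in\R^{2m}$ by
\[
\bmtx v\\ w\emtx=Wz,\quad W:=\bmtx I&I\\ \alpha I&\beta I\emtx,\quad z=\bmtx p\\ q\emtx.
\]
The matrix $W$ is invertible, and the left side of \eqref{eq:sector} equals $(\beta-\alpha)^2p_iq_i$. Set
\begin{align*}
\K&:=\{z\in\R^{2m}:p_iq_i\ge0,\ i=1,\ldots,m\},\\
\Nc&:=\{N\in\Sym^{2m}:z^\top Nz\ge0\ \ \forall z\in\K\}.
\end{align*}
Then $M\in\Mfb$ if and only if $N:=W^\top MW\in\Nc$. The map $M\mapsto N$ is a linear isomorphism, so we may work with $\Nc$ in both definitions above. Note that $\Nc$ contains all positive semidefinite matrices. It also contains the matrices
\[
E_i:=e_ie_{m+i}^\top+e_{m+i}e_i^\top,\quad i=1,\ldots,m,
\]
whose quadratic forms are $2p_iq_i$.

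The next lemma splits $\K$ into simplicial cones, as is done for other nonlinearities in \cite{noori,kharitenko}.

\vspace{6pt}
\begin{lem}\label{lem:orthant}
For $\sigma\in\{-1,1\}^m$ let $D_\sigma:=\diag(\sigma,\sigma)$. Then $N\in\Nc$ if and only if $D_\sigma ND_\sigma\in\COP^{2m}$ for the $2^{m-1}$ vectors $\sigma$ with $\sigma_1=1$.
\end{lem}
\begin{proof}
The set $\K$ is the union of the $2^m$ orthants $D_\sigma\Rn^{2m}$. The vectors $\sigma$ and $-\sigma$ give the same condition.
\end{proof}

\subsection{Copositive Matrices}

Diananda \cite{diananda} proved that a matrix of order at most four is copositive if and only if it is the sum of a positive semidefinite matrix and an entrywise nonnegative matrix. The standard counterexample of order five is the Horn matrix $H\in\COP^5$ \cite{hall}. Its quadratic form is
\[
h(x):=\Big(\sum_{i=1}^5x_i\Big)^2-4\sum_{i=1}^5x_ix_{i+1},\quad x_6:=x_1.
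\]
We also use the following well-known property of zeros.

\vspace{6pt}
\begin{lem}\label{lem:zero}
Let $Q\in\COP^n$, and let $x\in\Rn^n$ have support $S$ and satisfy $x^\top Qx=0$. Then $Qx\in\Rn^n$, $(Qx)_j=0$ for $j\in S$, and $Q_{SS}\succeq0$.
\end{lem}
\begin{proof}
The point $x$ minimizes the quadratic form over $\Rn^n$. The claims are the first and second order optimality conditions.
\end{proof}

\subsection{An Obstruction to LMI Representations}

We need a version of the result in \cite{bkt} that applies to subsets of $\COP^5$. The proof is the argument of \cite[Proposition 3.11]{bkt}, with an extra parameter $\delta$.

\vspace{6pt}
\begin{lem}\label{lem:bkt}
Let $\C\subseteq\COP^5$ contain $D(H+\delta I)D$ for every $\delta>0$ and every diagonal $D\succ0$. Then $\C$ is not LMI representable.
\end{lem}
\begin{proof}
For a real closed field $R$, let $R[\mathbb Q^5]$ be the ring of finite sums $\sum c_a\epsilon^a$, where $c_a\in R$, $a\in\mathbb Q^5$ and $\epsilon^a=\epsilon_1^{a_1}\cdots\epsilon_5^{a_5}$. It lies in the real closed field of Hahn series $R[[\epsilon^{\mathbb Q^5}]]$, in which each $\epsilon_i$ is positive. We use two facts from \cite{bkt}.
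\begin{enumerate}
\item There are a real closed field $R\supseteq\R$ and an $R$-linear map $\tau:R[\mathbb Q^5]\to R$ with $\tau(g^2)>0$ for all $g\ne0$ and $\tau(h(\epsilon))<0$ \cite[Example 3.4, Theorem 3.7]{bkt}. We scale $\tau$ so that $\tau(1)=1$.
\item For this $\tau$, define $\Lambda$ on $\F:=R[[\epsilon^{\mathbb Q^5}]]$ by
\[
\Lambda\Big(\sum c_a\epsilon^a\Big):=\sum\tau(\epsilon^a)\,c_a\epsilon^a.
\]
Applied entrywise, $\Lambda$ preserves positive semidefiniteness of matrices of every order over $\F$ \cite[Theorem 2.13, Remark 2.14]{bkt}.
\end{enumerate}
The map $\Lambda$ is $R$-linear and $\Lambda(1)=1$.

Suppose $\mathcal L$ represents $\C$, and let $\C_\F$ be the set defined by the same LMI over $\F$. The hypotheses on $\C$ are first-order statements with real coefficients. By Tarski's transfer principle they hold for $\C_\F$, with $\delta$, $D$ and copositivity taken over $\F$.

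Let $\tau_{ij}:=\tau(\epsilon_i\epsilon_j)$. Since $\sum_{i,j}H_{ij}\tau_{ij}<0$, there is a positive $\delta\in R$ with
\begin{equation}\label{eq:neg}
\sum_{i,j}(H+\delta I)_{ij}\,\tau_{ij}<0.
\end{equation}
Let $Q:=\diag(\epsilon)(H+\delta I)\diag(\epsilon)$. Then $Q\in\C_\F$, so $\mathcal L(Q,\eta)\succeq0$ for some $\eta$ over $\F$. Applying $\Lambda$ gives $\mathcal L(\Lambda(Q),\Lambda(\eta))\succeq0$. Thus $\Lambda(Q)$ is in $\C_\F$ and is copositive over $\F$. However, its quadratic form at the positive vector $(\epsilon_1^{-1},\ldots,\epsilon_5^{-1})$ is the left side of \eqref{eq:neg}. This is a contradiction.
\end{proof}

\section{Main Results}\label{sec:main}

This section first settles the existence of LMI representations. It then constructs a copositive description of order $4m-2$ and proves that this order is minimal.

\subsection{The Threshold for LMI Representations}

The Horn form is nonnegative on a set larger than the orthant. Three sign constraints suffice to define such a set:
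\[
\Sigma:=\{x\in\R^5:x_1x_3\ge0,\ x_2x_4\ge0,\ x_2x_5\ge0\}.
\]

\begin{lem}\label{lem:horn}
$h(x)\ge0$ for all $x\in\Sigma$.
\end{lem}
\begin{proof}
Expanding both sides verifies that
\begin{align*}
h(x)={}&(x_1+x_2-x_3+x_4-x_5)^2\\
&+4x_1x_3+4x_2x_5-4x_1x_2.
\end{align*}
Let $x\in\Sigma$. If $x_1x_2\le0$, then every term on the right is nonnegative. If $x_1x_2>0$, then the three constraints imply that $x$ or $-x$ is in $\Rn^5$. In this case $h(x)\ge0$ because $H$ is copositive.
\end{proof}

\vspace{6pt}
\begin{mytheo}\label{thm:lmi}
Let $\alpha<\beta$. The set $\Mfb$ is LMI representable if and only if $m\le2$. Moreover, if $m\ge3$, then no LMI representable subset of $\Mfb$ contains the interior of $\Mfb$.
\end{mytheo}
\begin{proof}

\noindent($\Leftarrow$) If $m\le2$, the conditions in Lemma~\ref{lem:orthant} have order at most four. By Diananda's theorem, $N\in\Nc$ if and only if there are entrywise nonnegative $Y_\sigma\in\Sym^{2m}$ with $D_\sigma ND_\sigma-Y_\sigma\succeq0$. This is an LMI representation.

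\vspace{6pt}
\noindent($\Rightarrow$) It suffices to prove the last statement. Let $m\ge3$, and suppose that an LMI representable set $\Nc_0\subseteq\Nc$ contains the interior of $\Nc$. Define an injective linear map $G:\R^5\to\R^{2m}$ by
\[
p=(x_1,x_2,x_2,0,\ldots,0),\quad q=(x_3,x_4,x_5,0,\ldots,0).
\]
Then $Gx\in\K$ if and only if $x\in\Sigma$. The set
\[
\C:=\{G^\top NG:N\in\Nc_0\}
\]
is LMI representable. It lies in $\COP^5$ because $\Rn^5\subseteq\Sigma$.

Take $\delta>0$ and a diagonal $D\succ0$, and let $Q:=D(H+\delta I)D$. We have $D\Sigma=\Sigma$, so Lemma~\ref{lem:horn} gives $x^\top Qx>0$ for all nonzero $x\in\Sigma$. Since $G$ is injective, there is $\bar N\in\Sym^{2m}$ with $G^\top\bar NG=Q$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $G$.

The unit vectors $z\in\K$ with $z^\top\bar Nz\le0$ form a compact set that is disjoint from the range of $G$. Hence $z^\top\Pi z$ has a positive lower bound on this set. It follows that, for large $\rho>0$, the form of $N:=\bar N+\rho\Pi$ is positive on all unit vectors of $\K$. Thus $N$ is in the interior of $\Nc$, and $Q=G^\top NG\in\C$. This contradicts Lemma~\ref{lem:bkt}.
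\end{proof}
\vspace{6pt}

The range $m\le4$ in \cite{source} comes from Diananda's theorem. The matrices there have order $2m$, however, so that theorem only covers $m\le2$. Theorem~\ref{thm:lmi} shows that no reformulation recovers an LMI representation for $m=3$ or $m=4$.

\subsection{A Description of Order $4m-2$}

For $N\in\Sym^{2m}$ let $s_i:=e_i+e_{m+i}$ and define
\[
\kappa_i:=s_i^\top Ns_i,\qquad K:=\frac12\sum_{i=1}^m\kappa_iE_i.
\]
Let $\mathcal B(N)\in\Sym^{4m-2}$ be the matrix
\[
\bmtx N&K-N\\ K-N&N\emtx
\]
with rows and columns $2m+1$ and $3m+1$ deleted. The map $\mathcal B$ is linear.

The construction splits $z$ into positive and negative parts. This is a common device in completely positive programming \cite{burer,brown}. The weights $\kappa_i$ permit a coordinate-wise argument of the type used for multi-convex relaxations \cite{gahinet}.

\vspace{6pt}
\begin{lem}\label{lem:upper}
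$N\in\Nc$ if and only if $\mathcal B(N)\in\COP^{4m-2}$.
\end{lem}
\begin{proof}
Copositivity of $\mathcal B(N)$ means that
\begin{equation}\label{eq:form}
(a-b)^\top N(a-b)+\sum_{i=1}^m\kappa_i(a_ib_{m+i}+a_{m+i}b_i)
\end{equation}
is nonnegative for all $a,b\in\Rn^{2m}$ with $b_1=b_{m+1}=0$.

\vspace{6pt}
\noindent($\Leftarrow$) Let $z\in\K$. Replacing $z$ by $-z$ if needed, assume $p_1,q_1\ge0$. Let $a$ and $b$ be the positive and negative parts of $z$. Then $b_1=b_{m+1}=0$ and the sum in \eqref{eq:form} vanishes. Hence $z^\top Nz\ge0$.

\vspace{6pt}
\noindent($\Rightarrow$) Let $N\in\Nc$. Then $\kappa_i\ge0$ because $s_i\in\K$. For $z=a-b$ we have $a_ib_{m+i}+a_{m+i}b_i\ge\max(0,-p_iq_i)$. Thus \eqref{eq:form} is at least
\[
\psi(z):=z^\top Nz+\sum_{i=1}^m\kappa_i\max(0,-p_iq_i).
\]
We prove $\psi(z)\ge0$ by induction on the number of indices with $p_iq_i<0$. If there are none, then $z\in\K$ and the claim holds.

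Otherwise, pick such an index $i$ and let $\theta$ range over the interval with endpoints $-p_i$ and $-q_i$. This interval contains $0$. On it, the $i$-th term of the sum in $\psi(z+\theta s_i)$ is $-\kappa_i(p_i+\theta)(q_i+\theta)$, and the other terms of the sum are constant. The coefficient of $\theta^2$ in $\psi(z+\theta s_i)$ is therefore $\kappa_i-\kappa_i=0$. This affine function of $\theta$ is nonnegative at both endpoints by the induction hypothesis. Hence it is nonnegative at $\theta=0$.
\end{proof}

\subsection{Minimal Copositive Descriptions}

Fix an arbitrary copositive description, written in terms of $N$, and set $d:=2m$. Place its conditions along a block diagonal to obtain one matrix $Q_0+\A(N)$ of order $n:=\sum_ln_l$, with $\A$ linear. This matrix is copositive exactly when all its blocks are.

We can drop $Q_0$. Indeed, if $N\in\Nc$, then $Q_0+\theta\A(N)$ is copositive for all $\theta\ge0$, so $\A(N)$ is copositive. The converse holds because $0\in\Nc$ makes $Q_0$ copositive. Thus
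\begin{equation}\label{eq:desc}
N\in\Nc\iff\A(N)\in\COP^n.
\end{equation}

The next two lemmas show that a small description must arise from a piecewise linear parameterization of $\K$. Call $x\in\Rn^n$ a \emph{witness} for $z\in\R^d$ if
\[
x^\top\A(N)x=z^\top Nz\quad\forall N\in\Sym^d.
\]

\begin{lem}\label{lem:witness}
Every $z\in\K$ outside a finite union of lines has a witness supported in a single block.
\end{lem}
\begin{proof}
Define a symmetric bilinear map $F:\R^n\times\R^n\to\Sym^d$ by $\tr(NF(x,x'))=x^\top\A(N)x'$. By \eqref{eq:desc}, $F(x,x)\in\Nc^*$ for $x\in\Rn^n$. All matrices in $\Nc^*$ are positive semidefinite, because $\Nc$ contains the positive semidefinite cone.

Call a nonzero $u\in\Rn^n$ \emph{null} if $F(u,u)=0$. Form a finite set $\mathcal U$ by choosing one null vector for each support that occurs. Lemma~\ref{lem:zero}, applied to $\A(N)$ with $N\in\Nc$, gives $F(u,e_j)\in\Nc^*$ for all $u\in\mathcal U$ and all $j$. Let $\Omega$ be the set of $x\in\Rn^n$ whose support contains the support of no null vector. It is a union of faces of $\Rn^n$, so it is closed.

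Let $\C\subseteq\Nc^*$ be the convex cone generated by
\begin{enumerate}
\item the matrices $F(x,x)$ with $x\in\Omega$ and $\|x\|=1$, and
\item the nonzero matrices $F(u,e_j)$ with $u\in\mathcal U$.
\end{enumerate}
The generators form a compact set on which the trace is positive. Hence $\C$ is closed.

Every $x\in\Rn^n$ can be written as $x'+u$, where $x'\in\Omega$ and $u$ is a nonnegative combination of $\mathcal U$. To see this, note that if $x\notin\Omega$, then subtracting a suitable multiple of an element of $\mathcal U$ keeps $x$ nonnegative and shrinks its support. It follows that
\[
F(x,x)=F(x',x')+F(u,2x'+u)\in\C.
\]
By \eqref{eq:desc} this gives $\C^*\subseteq\Nc$, and hence $\Nc^*\subseteq\C$.

Now let $z\in\K$ be nonzero. Then $zz^\top\in\Nc^*$ is a positive combination of generators. These are positive semidefinite, so each one used is a positive multiple of $zz^\top$. There are only finitely many generators of the second kind. Hence, for $z$ outside finitely many lines, $zz^\top=F(x,x)$ for some $x\in\Rn^n$.

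Finally, split $x=\sum_lx^l$ according to the blocks. Then $zz^\top=\sum_lF(x^l,x^l)$, and each term is positive semidefinite. Some term is a positive multiple of $zz^\top$, and rescaling that $x^l$ gives the required witness.
\end{proof}

\vspace{6pt}
\begin{defn}[Chart]
Let $S$ be a set of indices in one block, and let $t_j\in\R^d$ for $j\in S$. Define $Tx:=\sum_{j\in S}x_jt_j$. Let $V$ be the subspace of all $x\in\R^S$ such that
\begin{equation}\label{eq:chart}
(\A(N)x)_j=t_j^\top NTx\quad\forall j\in S,\ \forall N\in\Sym^d.
\end{equation}
We call $(S,T)$ a \emph{chart} if $TV=\R^d$. The \emph{cone} of the chart is $T(V\cap\Rn^n)$.
\end{defn}
\vspace{6pt}

Multiplying \eqref{eq:chart} by $x_j$ and summing gives
\begin{equation}\label{eq:chartform}
x^\top\A(N)x=(Tx)^\top N(Tx)\quad\forall x\in V.
\end{equation}

\begin{lem}\label{lem:chart}
If every block has order at most $2d-2$, then $\K$ is covered by the cones of finitely many charts.
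\end{lem}
\begin{proof}
The relation ``$x$ is a witness for $z$, supported in one block'' is semialgebraic. A semialgebraic relation admits a semialgebraic selection, and a semialgebraic map is continuous on each cell of a suitable finite cell decomposition \cite[Chapters 3 and 6]{dries}. Moreover, $\K$ is the closure of its interior and $d\ge2$. Lemma~\ref{lem:witness} therefore gives finitely many connected open sets $U\subseteq\K$, with union dense in $\K$, such that each $U$ carries a continuous witness $x(z)$ with constant support $S$ in one block. Fix one such $U$. Note that $0\notin U$ and $|S|\le2d-2$.

\vspace{4pt}
\emph{Step 1: Construction of $T(z)$.} Let $z\in U$. If $N\succeq0$ and $Nz=0$, then $x(z)$ is a zero of the copositive matrix $\A(N)$. Hence $(\A(N)x(z))_j=0$ for $j\in S$ by Lemma~\ref{lem:zero}. These matrices $N$ span the kernel of the surjective map $N\mapsto Nz$. Thus there are unique vectors $t_j(z)$ with
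\begin{equation}\label{eq:tj}
(\A(N)x(z))_j=t_j(z)^\top Nz\quad\forall j\in S,\ \forall N\in\Sym^d.
\end{equation}
They are continuous in $z$, since they solve a linear system of full column rank with continuous data. Let $T(z)$ be the matrix with columns $t_j(z)$. For $z,z'\in U$,
\begin{equation}\label{eq:cross}
x(z')^\top\A(N)x(z)=\big(T(z)x(z')\big)^\top Nz.
\end{equation}
Taking $z'=z$ gives $T(z)x(z)=z$.

The left side of \eqref{eq:cross} is symmetric in $z$ and $z'$. With $N=yy^\top$ we obtain the following identity of polynomials in $y$:
\[
\big(y^\top T(z)x(z')\big)(y^\top z)=\big(y^\top T(z')x(z)\big)(y^\top z').
\]
If $z$ and $z'$ are not parallel, unique factorization gives
\begin{equation}\label{eq:c}
T(z)x(z')=c(z,z')\,z',\qquad c(z,z')=c(z',z),
\end{equation}
where $c(z,z'):=z'^\top T(z)x(z')/\|z'\|^2$. By continuity, \eqref{eq:c} holds on all of $U\times U$. Since $c(z,z)=1$, each point of $U$ lies in an open ball $O\subseteq U$ with $c>0$ on $O\times O$.

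\vspace{4pt}
\emph{Step 2: $c=1$ on $O\times O$.} Fix $z^1,z^2\in O$. The pairs $(a,b)\in\R^d\times\R^d$ with $a^\top T(z^1)=b^\top T(z^2)$ form a space of dimension at least $2d-|S|\ge2$. Apply both sides to $x(z)$ and use \eqref{eq:c}. For all $z\in O$ this gives
\[
a^\top z=\rho(z)\,b^\top z,\qquad\rho(z):=\frac{c(z^2,z)}{c(z^1,z)}.
\]
In particular, $b=0$ forces $a=0$. Hence there are two such pairs $(a,b)$ and $(a',b')$ with $b,b'$ linearly independent. They satisfy
\[
(a^\top z)(b'^\top z)=(a'^\top z)(b^\top z)
\]
on $O$, and therefore as polynomials in $z$. By unique factorization, $a$ is a multiple of $b$. Thus the continuous function $\rho$ is constant on $O$. Now $\rho(z^1)=c(z^1,z^2)$ and $\rho(z^2)=1/c(z^1,z^2)$. Since $c>0$, we get $c(z^1,z^2)=1$. Equation \eqref{eq:cross} becomes
\begin{equation}\label{eq:bilinear}
x(z')^\top\A(N)x(z)=z'^\top Nz\quad\forall z,z'\in O.
\end{equation}

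\emph{Step 3: $T(z)$ is constant.} Let $y\in\R^d$ be such that $\zeta\mapsto y^\top\zeta$ takes both signs on $O$. These vectors $y$ form a nonempty open set. Put $Q:=\A(yy^\top)$. There is $\zeta\in O$ with $y^\top\zeta=0$, and $x(\zeta)$ is then a zero of $Q$ with support $S$. Hence $Q_{SS}\succeq0$ by Lemma~\ref{lem:zero}.

For $z,z'\in O$ define
\[
u:=(y^\top z')\,x(z)-(y^\top z)\,x(z')\in\R^S.
\]
By \eqref{eq:bilinear}, $u^\top Qu=0$. Therefore $(Qu)_j=0$ for $j\in S$, which by \eqref{eq:tj} reads
\[
(y^\top z)(y^\top z')\;y^\top\big(t_j(z)-t_j(z')\big)=0.
\]
This holds for an open set of $y$, so $t_j(z)=t_j(z')$. Thus $T(z)$ is locally constant, and it equals a fixed $T$ on the connected set $U$.

\vspace{4pt}
By \eqref{eq:tj} and $Tx(z)=z$, we have $x(z)\in V$ for all $z\in U$. So $TV$ contains the open set $U$, and $(S,T)$ is a chart whose cone contains $U$. The cone of a chart is polyhedral and hence closed. The finitely many cones obtained in this way cover a dense subset of $\K$, so they cover $\K$.
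\end{proof}

\vspace{6pt}
\begin{mytheo}\label{thm:order}
Let $\alpha<\beta$ and $m\ge1$. Consider copositive descriptions of $\Mfb$ as in Definition~\ref{def:cop}, i.e., affine in $M$ and without auxiliary variables.
\begin{enumerate}
\item[(a)] The smallest total order is $4m-2$. It is attained by the single condition $\mathcal B(W^\top MW)\in\COP^{4m-2}$.
\item[(b)] Every description has a condition of order at least $2m$. Among descriptions with all orders at most $2m$, the smallest number of conditions is $2^{m-1}$.
\end{enumerate}
\end{mytheo}
\begin{proof}
The upper bounds are Lemmas~\ref{lem:upper} and~\ref{lem:orthant}. It remains to prove the lower bounds.

\vspace{6pt}
\noindent(a) We may assume $n\le4m-2=2d-2$, so Lemma~\ref{lem:chart} applies.

First, we show that any two charts $(S,T)$ and $(S',T')$ agree up to one sign. Choose $d$-dimensional subspaces of $V$ and $V'$ on which $T$ and $T'$, respectively, are injective. Since $n<2d$, they share a nonzero vector $u$. By \eqref{eq:chartform}, the nonzero vectors $Tu$ and $T'u$ give the same value to every quadratic form. Hence $T'u=\varepsilon Tu$ for some $\varepsilon\in\{-1,1\}$. Then \eqref{eq:chart} with $x=u$ gives
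\begin{equation}\label{eq:coherent}
t_j'=\varepsilon t_j\quad\forall j\in S\cap S'.
\end{equation}
In particular, the support $R_j\subseteq\{1,\ldots,2m\}$ of $t_j$ is the same in all charts that contain $j$. Set $R_j:=\emptyset$ if no chart contains $j$.

Next, call $\omega\subseteq\{1,\ldots,2m\}$ a \emph{transversal} if it contains exactly one of $i$ and $m+i$ for each $i$. Fix a transversal, and for $k\in\omega$ define
\[
J_k:=\{j:k\in R_j\subseteq\omega\}.
\]
Take any $z$ whose support is exactly $\omega$. Whatever its signs, $z\in\K$. So $z=Tx$ for some chart and some $x\in V\cap\Rn^n$. We have $E_i\in\Nc$ and $z^\top E_iz=0$, so $x$ is a zero of the copositive matrix $\A(E_i)$. Lemma~\ref{lem:zero} and \eqref{eq:chart} give
\[
t_j^\top E_iz=0\quad\text{for all $i$, whenever }x_j>0.
\]
The vectors $E_1z,\ldots,E_mz$ are nonzero multiples of the $m$ basis vectors with indices outside $\omega$. Hence $x_j>0$ implies $R_j\subseteq\omega$, and
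\begin{equation}\label{eq:zk}
z_k=\sum_{j\in J_k\cap S}x_j\,(t_j)_k\quad\forall k\in\omega.
\end{equation}
It follows that every $J_k$ is nonempty.

At most one $k\in\omega$ has $|J_k|=1$. Indeed, suppose $J_k=\{j\}$ and $J_{k'}=\{j'\}$ with $k\ne k'$, where $j=j'$ is allowed. For every $z$ with support $\omega$, \eqref{eq:zk} shows that its chart contains $j$ and $j'$, and that $z_kz_{k'}$ has the sign of $(t_j)_k(t_{j'})_{k'}$. By \eqref{eq:coherent}, this product is the same in all charts that contain $j$ and $j'$. This is impossible, because $z_kz_{k'}$ can have either sign.

We conclude that every transversal satisfies
\[
\sum_{j:\,R_j\subseteq\omega}|R_j|=\sum_{k\in\omega}|J_k|\ge2m-1.
\]
Finally, average this inequality over the $2^m$ transversals. A set of size $s$ lies in at most a fraction $2^{-s}$ of them, and $s2^{-s}\le\frac12$ for every integer $s\ge0$. Therefore
\[
2m-1\le\sum_{j=1}^n|R_j|\,2^{-|R_j|}\le\frac n2,
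\]
so $n\ge4m-2$.

\vspace{6pt}
\noindent(b) Suppose all blocks have order at most $d$. Lemma~\ref{lem:chart} applies because $d\le2d-2$. In any chart, $TV=\R^d$ and $|S|\le d$. Hence $S$ is an entire block $l$ of order $d$, $V=\R^S$, and $T$ is invertible. This proves the first claim.

By \eqref{eq:chartform}, the $l$-th block of $\A(N)$ equals $T^\top NT$. Taking $N=E_i$ shows that the cone $T\Rn^d$ lies in $\K$. Its interior is connected, while the interior of $\K$ is a disjoint union of $2^m$ open orthants. So the cone lies in one orthant $D_\sigma\Rn^d$.

If $T'$ is another chart on the same block, then $T'^\top NT'=T^\top NT$ for all $N$. Thus $T'x=\pm Tx$ for every $x$. A vector space is not a union of two proper subspaces, so $T'=\pm T$. Each block therefore accounts for at most two of the $2^m$ orthants. The cones cover $\K$, so there are at least $2^{m-1}$ blocks.
\end{proof}
\vspace{6pt}

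The set $\Mfb$ is also the complete set of QCs for repeated nonlinearities in the sector \cite[Lemma 4]{source}. For the sector $[0,1]$ it is the complete set of incremental QCs for the repeated ReLU \cite[Lemma 5]{source}. Theorems~\ref{thm:lmi} and~\ref{thm:order} thus apply to these sets as well.

\subsection{Computational Consequences}\label{ss:comp}

Theorem~\ref{thm:order} concerns the size of a description. It does not give a polynomial-time test, since deciding copositivity is co-NP-complete \cite{murty}.

Likewise, Theorem~\ref{thm:lmi} does not prevent a particular problem over $\Mfb$ from reducing to LMIs. Setting $x=0$ and $u=0$ in \eqref{eq:diss} shows that every feasible multiplier satisfies
\begin{equation}\label{eq:D11}
\bmtx D_{11}\\ I\emtx^\top M\bmtx D_{11}\\ I\emtx\prec0.
\end{equation}
On this plant-dependent region a vertex test is exact. This is a multiplier form of a known convex hull argument for diagonal feedback gains \cite{boydyang,huteel}. We include it to make the scope of Theorem~\ref{thm:lmi} clear.

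\vspace{6pt}
\begin{prop}\label{prop:vertex}
Assume \eqref{eq:D11}, and let $\Delta(\Gamma):=\det(I-\Gamma D_{11})$. Then $M\in\Mfb$ if and only if, at the $2^m$ vertices $\Gamma_k\in\diag(\{\alpha,\beta\}^m)$, inequality \eqref{eq:Mfb} holds and the numbers $\Delta(\Gamma_k)$ are nonzero with a common sign.
\end{prop}
\begin{proof}

\noindent($\Rightarrow$) Suppose $w=\Gamma D_{11}w$ with $w\ne0$ and $\Gamma\in\diag([\alpha,\beta]^m)$. Then \eqref{eq:Mfb}, evaluated at $v=D_{11}w$, contradicts \eqref{eq:D11}. So $\Delta$ has no zero on this connected set.

\vspace{6pt}
\noindent($\Leftarrow$) Fix $\bar\Gamma\in\diag([\alpha,\beta]^m)$ and $\bar v\in\R^m$. Multilinear interpolation gives convex weights $\theta_k$ such that $f(\bar\Gamma)=\sum_k\theta_kf(\Gamma_k)$ for every $f$ that is affine in each diagonal entry. This applies to $\Delta$, so $\Delta(\bar\Gamma)$ is nonzero and has the common sign.

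Let $\xi:=\bar v-D_{11}\bar\Gamma\bar v$, and let $w(\Gamma)$ solve $w=\Gamma(\xi+D_{11}w)$. The entry $\Gamma_{ii}$ occurs only in row $i$ of this system. By Cramer's rule, $\Delta(\Gamma)w(\Gamma)$ is affine in each $\Gamma_{ii}$. Hence
\[
\bar\Gamma\bar v=w(\bar\Gamma)=\sum_k\theta_k\frac{\Delta(\Gamma_k)}{\Delta(\bar\Gamma)}\,w(\Gamma_k),
\]
which is a convex combination. The form of $M$ at $(\xi+D_{11}w,w)$ is concave in $w$ by \eqref{eq:D11}, and it is nonnegative at each $w(\Gamma_k)$. So it is nonnegative at $w(\bar\Gamma)$, where its argument is $(\bar v,\bar\Gamma\bar v)$.
\end{proof}
\vspace{6pt}

The determinant test involves only the plant and the sector. If it fails, \eqref{eq:diss} is infeasible over $\Mfb$. If it holds, $M\in\Mfb$ can be replaced in \eqref{eq:diss} by $2^m$ LMIs of order $m$ without loss. Condition \eqref{eq:D11} is no longer implied when $M$ is one of several multipliers in the dissipation inequality.

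\section{Numerical Example}\label{sec:ex}

This section shows the failure of the standard relaxation at $m=3$ with data that can be checked by hand. The example adapts the triangle inequality gap known from quadratic programming over a box \cite{burerletchford}.

Take the sector $[-1,1]$. Let $J$ be the $3\times3$ all-ones matrix, let $B:=J-I$, and define
\[
M_a:=\bmtx aI-B&0\\ 0&B\emtx.
\]
The form of $M_a$ is affine in each $w_i$. It therefore suffices to check \eqref{eq:Mfb} at the vertices. Its left side is $aI$ for $\Gamma=\pm I$. At the other six vertices it is, up to a permutation,
\[
\bmtx a&0&-2\\ 0&a&-2\\ -2&-2&a\emtx,
\]
with eigenvalues $a$ and $a\pm2\sqrt2$. Thus $M_a\in\Mfb$ if and only if $a\ge2\sqrt2\approx2.83$.

Next, let $N_a:=W^\top M_aW$, $Y:=\frac32I-\frac12J$, and
\[
Z:=\frac14\bmtx J+Y&J-Y\\ J-Y&J+Y\emtx.
\]
The matrix $Z$ is entrywise nonnegative. It is also positive semidefinite, since $WZW^\top=\diag(J,Y)\succeq0$. Moreover,
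\[
\tr(N_aZ)=\tr\big((aI-B)J\big)+\tr(BY)=3(a-3).
\]
Hence, for $2\sqrt2\le a<3$, the matrix $N_a\in\Nc$ is not the sum of a positive semidefinite matrix and a nonnegative matrix.

The cone $\Nc$ does not depend on the sector, so $N_a$ also defines a valid multiplier for the sector $[0,1]$. For that multiplier, the condition in \cite{source} with $\bar\Gamma=I$ and $\hat\Gamma=-I$ is copositivity of $N_a$ with $p$ and $q$ exchanged. The semidefinite implementation proposed there rejects it. By Theorem~\ref{thm:lmi}, every other LMI representable class of valid multipliers also omits some interior point of $\Mfb$.

\section{Conclusion}

This paper gave sharp limits for exact representations of full-block, circle criterion multipliers on a sector with $\alpha<\beta$. The complete set is LMI representable exactly when $m\le2$. Its smallest affine copositive description without auxiliary variables has total order $4m-2$, and $2^{m-1}$ such conditions are necessary and sufficient at order $2m$. We have not determined the least number of conditions at intermediate orders, or whether auxiliary variables can lower the total order.

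\end{document}
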